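# Learning to Route under Congestion with End-to-End Feedback: The Minimax Regret of Every Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax regret of stochastic online routing with end-to-end feedback when the delay of each link is an unknown function of its load. On every directed acyclic network $G$, once the horizon $T$ exceeds a polynomial in the size of $G$, this regret is $\Gamma(G)\sqrt T$ up to logarithmic factors. Here $\Gamma(G)$ is the largest sum of square roots of link loads outside a spanning tree. The average delay is assumed convex, with no smoothness or parametric form. For $d$ links and at most $l_0$ hops the regret is $\widetilde O(\sqrt{dl_0T})$, which is already the worst-case rate for constant delays. On individual networks, however, congestion can raise the regret by a factor of order $\sqrt d$. We also give a polynomial-time algorithm. It has regret $\widetilde O(\sqrt{dl_0T})$ on series-parallel networks, and exceeds this rate by at most the fourth root of the number of nodes on any network.

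## 1 Introduction

We consider a source that routes traffic through a network whose interior it cannot observe. This is the position of an overlay node that sends packets across legacy routers. It knows which path a packet took and how long the trip lasted, but not where the time was spent. Zhu and Modiano [1] studied this problem with unknown constant mean link delays, and asked how far the structure of the network can reduce the cost of learning.

Constant delays make it optimal to send everything along one path. Real links slow down as they fill. Take two parallel links, each with delay equal to the fraction of the traffic that it carries. Either path alone has delay $1$, while an even split has delay $1/2$. The Decision Maker (DM) must therefore learn how to split its traffic. This is Gallager's minimum-delay routing problem [2], with a whole unknown function on every link and no link-level measurements.

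One can treat this as a convex bandit problem over the flow polytope. If the polytope has dimension $n$, general methods give regret $\widetilde O(n^{3/2}\sqrt T)$ [3, 4, 5]. With constant delays, $d$ links, paths of at most $l_0$ hops and path delays in $[0,1]$, the worst-case rate is only $\widetilde\Theta(\sqrt{dl_0T})$ [6, 7]. On shallow networks the two bounds can differ by a factor of order $d$. This leads to the question:

*How much regret does unknown congestion cause under end-to-end feedback, and which property of the network determines it?*

The answer is the quantity

$$\Gamma(G)=\max_{\text{unit flows }x}\ \ \max_{\text{spanning trees }\mathcal T}\ \sum_{e\notin\mathcal T}\sqrt{x_e},$$

where spanning trees ignore link directions. Our contributions are as follows.

- We give an algorithm with regret $\widetilde O(\Gamma(G)\sqrt T)$ on every directed acyclic network (Theorem 4). Since $\Gamma(G)\le\sqrt{dl_0}$, congestion leaves the worst-case rate unchanged.
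- We prove a matching lower bound on every network (Theorem 5). We also show that a method that ignores which path the measured packet took has regret $\Omega(n\sqrt T)$. No method that sees only noisy values of the average delay can therefore attain our rate in general.
- The first algorithm is not computationally efficient. We give a polynomial-time algorithm with regret $\widetilde O(\sqrt{dl_0T})$ on series-parallel networks, and $\widetilde O(|V|^{1/4}\sqrt{dl_0T})$ on any network with node set $V$ (Theorem 8).

Section 2 sets up the model, and Section 3 prepares two tools. Section 4 establishes the minimax rate. Section 5 gives the polynomial-time algorithm. Section 6 discusses earlier work and Section 7 concludes. All proofs are in Appendix A.

## 2 Problem Formulation

### 2.1 Notation

Quotients and absolute values of vectors are taken coordinatewise. For a positive semidefinite matrix $\Lambda$ with pseudo-inverse $\Lambda^\dagger$, we write $\|v\|_{\Lambda^\dagger}^2=v^\top\Lambda^\dagger v$. The notation $O(\cdot)$ hides absolute constants, and $\widetilde O(\cdot)$ also hides powers of $\ln(dT)$. Throughout,

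$$k=\lceil 4\ln(8dT)\rceil .$$

### 2.2 Model

The network $G=(V,E)$ is directed and acyclic, with $d$ links, one source and one destination. Parallel links are allowed. The set of source-destination paths is $\mathcal A\subseteq\{0,1\}^E$, and $l_0$ is the largest number of links on a path.

We assume that every link lies on some path and that no link lies on all paths. This loses nothing when there are at least two paths. A link common to all paths can be contracted, and its constant delay added to the links leaving the source.

Let $\mathcal K=\operatorname{conv}\mathcal A$ be the set of unit flows. Let $U$ be the space of circulations, which has dimension $n=d-|V|+1$. Then $\mathcal K$ consists of the nonnegative vectors in a translate of $U$, and each coordinate ranges over all of $[0,1]$ on $\mathcal K$. Averaging one path through each link gives a flow $x^+$ with $x^+_e\ge1/d$ for all $e$.

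Link $e$ has an unknown continuous delay function $\ell_e:[0,1]\to[0,1]$ such that $f_e(y)=y\ell_e(y)$ is convex. Under the flow $x$, path $a$ has mean delay

$$L_a(x)=\sum_{e\in a}\ell_e(x_e),$$

which we assume is at most $1$. The average delay of the traffic is $f(x)=\sum_e f_e(x_e)$. Let $x^*$ minimize $f$ over $\mathcal K$.

In round $t$ the DM chooses a *split*, that is, a distribution on paths. Its mean $x_t\in\mathcal K$ is the vector of link loads. One packet is drawn from the split. The DM sees its path $a_t$ and its delay $Y_t\in[0,1]$. Given the past, the law of $Y_t$ depends only on $(a_t,x_t)$ and has mean $L_{a_t}(x_t)$. The regret is

$$\mathrm{Regret}_T=\sum_{t=1}^T\big(f(x_t)-f(x^*)\big).$$

Constant functions $\ell_e$ give the problem of [1] with bounded observations.

Every flow $x$ is the mean of its *Markov split* $\mathsf P_x$, in which a packet leaves each node along a link chosen with probability proportional to its load.

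### 2.3 Design Challenges and Solution Strategies

There are three obstacles.

- **The unknowns are functions.** A fine grid of loads has too many parameters. We randomize the flow along one line segment, which leaves only $O(k^2)$ parameters per link.
- **There are too many flows.** A union bound over flows costs a factor $\sqrt n$. We instead estimate the delays of single paths under the loads of their own links. To reach $\Gamma(G)$, we build these estimates in stages, from lightly used links to heavily used ones.
- **Exploration causes congestion.** Measuring a marginal delay requires varying the load, and the affordable variation differs from link to link. Our efficient algorithm learns these amounts from its own trajectory.

## 3 Link Weights and Delay Features

### 3.1 Spanning Trees and Link Weights

Write $\Gamma=\Gamma(G)$. A spanning tree omits $n$ links, and every unit flow satisfies $\sum_e x_e\le l_0$. By the Cauchy–Schwarz inequality,

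$$1\le\Gamma\le\min\{n,\sqrt{nl_0}\}.$$

Links used by exactly the same paths always carry the same load. Let $B$ contain one link from each such group. In Section 4 we assign the total delay of each group to its representative, so that $\ell_e=0$ outside $B$. This changes neither the observations nor $f$.

**Lemma 1.** *There are weights $w_e\in(0,1]$, $e\in B$, such that*

$$\sum_{e\in B}w_e\le6\Gamma\qquad\text{and}\qquad\sum_{e\in a\cap B}\frac1{w_e}\le6\Gamma\quad\text{for all }a\in\mathcal A .$$

The proof is in Appendix A.1.

Every link lies on a path, so $6\Gamma w_e\ge1$. We give $e\in B$ *level* $j$ if $2^{j-1}\le6\Gamma w_e<2^j$. The levels run from $1$ to $J=\lfloor\log_2(6\Gamma)\rfloor+1\le k$. Lemma 1 has two consequences:

- **(L1)** At most $72\Gamma^22^{-j}$ links have level at least $j$.
- **(L2)** Each path has fewer than $2^j$ links of level at most $j$.

The product of these two counts does not depend on $j$. This is how $\Gamma$ will enter the regret.

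### 3.2 Features for an Unknown Delay Function

Let $Q=dT$, let $Z$ be standard normal, and put

$$R=\min\{1,\ e^{-1+Z/\sqrt{2k}}\},\qquad\lambda=\mathbb ER .$$

**Lemma 2.** *We have $1/3\le\lambda\le1/2$. For each $c\in[0,1]$ there is a linear space $\mathcal F_c$ of functions on $\{0,1/Q,\dots,1\}$, of dimension at most $9k^2$, with the following property. For every measurable $\ell:[0,1]\to[0,1]$, the functions*

$$y\mapsto\mathbb E\,\ell(c+R(y-c))\qquad\text{and}\qquad y\mapsto\mathbb E\big[R\,\ell(c+R(y-c))\big]$$

*are both within $2e^{-k/2}$ of $\mathcal F_c$ in the maximum norm.*

The proof is in Appendix A.2. One scalar $R$ serves all links at once, so this smoothing respects flow conservation.

## 4 Multiscale Elimination Algorithm: The Minimax Rate

### 4.1 Design Intuitions

Let $\mathcal X$ be the set of unit flows whose coordinates are multiples of $1/Q$. Fix an *anchor* $c\in\mathcal K$. To *probe* $x\in\mathcal X$, the DM draws $R$ and uses the split $(1-R)\mathsf P_c+R\,\mathsf P_x$. The expected delay of a probe is

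$$g(x)=\mathbb Ef(c+R(x-c))\le(1-\lambda)f(c)+\lambda f(x).\tag{1}$$

Minimizing $g$ thus removes a third of the anchor's excess delay, up to the grid error.

Set $b=1$ if the measured packet came from the component $\mathsf P_x$, and $b=0$ otherwise. The DM can draw $b$ from its conditional law given $R$ and the observed path $a$. The *record* of the probe is

$$\omega=\big(b,\ (e,x_e)_{e\in a\cap B}\big).$$

Its law $\mathsf Q_x$ is known to the DM. Given $b$, the variable $R$ is independent of $a$ and $x$. Its law is that of Section 3.2, reweighted by $R/\lambda$ if $b=1$ and by $(1-R)/(1-\lambda)$ if $b=0$. Hence

$$\mathbb E[Y\mid x,\omega]=\rho(\omega):=\sum_{e\in a\cap B}\mathbb E\big[\ell_e(c_e+R(x_e-c_e))\mid b\big],\qquad g(x)=\mathbb E_{\mathsf Q_x}\rho(\omega).$$

Define a feature vector $\phi(\omega)$ with one block for each pair in $B\times\{0,1\}$. For $e\in a\cap B$, block $(e,b)$ holds a basis of $\mathcal F_{c_e}$ evaluated at $x_e$. All other blocks are zero. By Lemma 2 there is an unknown vector $\theta$ such that

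$$|\rho(\omega)-\langle\theta,\phi(\omega)\rangle|\le8de^{-k/2}\le1/T\quad\text{for all }\omega.\tag{2}$$

Let $\omega^j$ consist of $b$ and the pairs $(e,x_e)$ of $\omega$ with level at most $j$. By (L2), the number of possible values of $\omega^j$ is at most

$$2\big(1+d(Q+1)\big)^{2^j}\le e^{k2^j}.\tag{3}$$

This count grows with $j$. The next lemma splits $\phi$ into increments whose sizes fall at the matching rate.

**Lemma 3.** *Let $\mathcal S\subseteq\mathcal X$ be nonempty. There are a distribution $\pi$ on $\mathcal S$ and maps $\psi_1,\dots,\psi_J$ with values in the range of*

$$\Lambda=\mathbb E_{x\sim\pi}\mathbb E_{\mathsf Q_x}[\phi\phi^\top]$$

*such that, for every $x\in\mathcal S$, we have $\phi(\omega)=\sum_j\psi_j(\omega^j)$ almost surely under $\mathsf Q_x$, and*

$$\mathbb E_{\mathsf Q_x}\|\psi_j(\omega^j)\|_{\Lambda^\dagger}\le102\,k^{3/2}\,\Gamma\,2^{-j/2}\qquad(1\le j\le J).$$

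The proof is in Appendix A.3. Individual link delays need not be identifiable.

### 4.2 Design Details

Put $\Xi=1400k^3\Gamma$. The *median of $q$ means* of $N$ numbers is the median of the averages of $q$ disjoint groups of size $\lfloor N/q\rfloor$.

**Algorithm 1: Multiscale Elimination (ME).** Start with any anchor $c$. Epoch $r=0,1,\dots$ lasts $2^r$ rounds. At its start, set $\mathcal S=\mathcal X$. Then run the following phases $i=1,2,\dots$ until the epoch ends.

1. Obtain $\pi$, $\Lambda$ and $\psi_1,\dots,\psi_J$ from Lemma 3.
2. Probe $N_i=\lceil4^i\Xi^2\rceil$ flows drawn independently from $\pi$, collecting pairs $(\omega_t,Y_t)$.
3. For each $j$ and each possible value $o$ of $\omega^j$, let $\hat\rho_j(o)$ be the median of $16k2^j$ means of the numbers $\psi_j(o)^\top\Lambda^\dagger\phi(\omega_t)Y_t$.
4. Set $\hat g(x)=\sum_j\mathbb E_{\mathsf Q_x}\hat\rho_j(\omega^j)$. Remove from $\mathcal S$ every $x$ with $\hat g(x)>\min_{\mathcal S}\hat g+2^{1-i}$.

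At the end of the epoch, replace $c$ by the average of the flows $x_t$ used during it.

### 4.3 Regret Analysis

**Theorem 4.** *For every network, all delay functions as in Section 2.2 and every $T$, the ME algorithm satisfies*

$$\mathbb E[\mathrm{Regret}_T]=O\big(\Gamma(G)\sqrt T\,\ln^3(dT)\big).$$

*In particular, its regret is $\widetilde O(\sqrt{dl_0T})$.*

The proof is in Appendix A.4.

### 4.4 A Matching Lower Bound

**Theorem 5.** *Fix any network, any $T\ge d^6$ and any policy. There are nondecreasing delay functions as in Section 2.2, with Bernoulli observations, for which*

$$\mathbb E[\mathrm{Regret}_T]\ge\Gamma(G)\sqrt T/114 .$$

*If the policy sees $Y_t$ but not $a_t$, the same holds with the bound $n\sqrt T/80$.*

The proof is in Appendix A.5.

**Remark.** Three examples show the range of $\Gamma$.

- For $d$ parallel links, $\Gamma=\sqrt{d-1}$ while $n=d-1$. Here the identity of the path is worth a factor of order $\sqrt d$.
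- For a $p\times p$ grid routed from corner to corner, $\Gamma=\Theta(p^{3/2})$. For the lower estimate, split the traffic evenly among the rows, and take the tree formed by the vertical links and the top row.
- Take a chain $v_0\to\dots\to v_r$ that starts at the source, with a link from every $v_i$ to the destination. These exit links form a spanning tree, so $\Gamma=r$. There are only $r+1$ paths, so constant delays allow regret $\widetilde O(\sqrt{rT})$. Congestion raises it to $\widetilde\Theta(r\sqrt T)$.

## 5 Kick-and-Widen Algorithm: A Polynomial-Time Approach

The ME algorithm enumerates flows. We now give a gradient method whose state has size $O(d)$.

### 5.1 Design Intuitions

The polytope $\mathcal K$ meets the open cube $(0,1)^E$. By convex duality, the function $\sum_ef_e$ on $[0,1]^E$ therefore has a subgradient $\vartheta\in U^\perp$ at $x^*$. For the analysis, define

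$$h_e(y)=f_e(y)-f_e(x_e^*)-\vartheta_e(y-x^*_e),\qquad h(x)=\sum_eh_e(x_e).$$

Each $h_e$ is convex, nonnegative and zero at $x_e^*$. On $\mathcal K$ we have $h=f-f(x^*)$, and so $h_e\le1$ on $[0,1]$.

The algorithm keeps a center $c\in\mathcal K$ and positive widths $\sigma$ with $[c_e-\sigma_e,c_e+\sigma_e]\subseteq[0,1]$. Two unobserved quantities describe this box:

$$H=\frac12\sum_e\big(h_e(c_e-\sigma_e)+h_e(c_e+\sigma_e)\big),\qquad\Phi=\sum_e\frac{|x^*_e-c_e|}{\sigma_e}.$$

A small $H$ makes exploration inside the box cheap. A small $\Phi$ puts the optimum within reach.

Each episode runs mirror descent from $c$ with two added forces. The first pushes outward and offsets the pull of the regularizer. The second is a random *kick*. When $\Phi$ is large, the kick drives some loads far from the center, and the algorithm widens the box on those links. Convexity charges the resulting increase in $H$ to regret that has already been incurred.

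### 5.2 Efficient Implementation

**Gradient estimate.** Given an iterate $z\in\mathcal K$, put

$$u=z-c,\qquad s=\sigma+|u|,\qquad y=c+u/2,\qquad\beta^2=2400k .$$

Equip $U$ with the inner product $\langle v,w\rangle_s=\sum_ev_ew_e/s_e^2$. Let $\|\cdot\|_s$ be its norm and $\|\cdot\|_*$ the dual norm.

Draw $v$ from the Gaussian density proportional to $e^{-\beta^2\|v\|_s^2/2}$ on $U$, conditioned on the event $\mathcal E=\{|v_e|\le s_e/12\text{ for all }e\}$. Both $y_e$ and $1-y_e$ are at least $s_e/4$. Hence $x=y+v$ is a unit flow with $s_e/6\le x_e\le1-s_e/6$. The DM uses the split $\mathsf P_x$ and observes $(a,Y)$.

Let $\Pi_a$ be the orthogonal projection of $U$ whose kernel consists of the circulations that vanish on $a$. Its rank is at most $l_0$. Writing $\partial_w$ for the derivative in $x$ along $w$, define a linear functional on $U$ by

$$\hat g(w)=Y\Big(\beta^2\langle\Pi_av,w\rangle_s+\partial_{w-\Pi_aw}\ln\mathsf P_x(a)\Big).$$

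If $\|\Pi_av\|_s>\sqrt{l_0}$, set $\hat g=0$ instead. The projection discards the part of the perturbation that the measured packet did not experience.

**Lemma 6.** *We have $\|\hat g\|_*\le2\beta^2\sqrt{l_0}$. For every $z^\circ\in\mathcal K$,*

$$\mathbb E\,\hat g(z-z^\circ)\ge2\,\mathbb Eh(x)-H-h(z^\circ)-e^{-3k}\|z-z^\circ\|_s .$$

The proof is in Appendix A.6.

**Kicks.** A *cycle* means a simple cycle of $G$ with link directions ignored. We identify it with its signed incidence vector $\zeta\in U$. A *$\chi$-kick* is a symmetric random vector $\xi\in\{-1,1\}^E$ such that

$$\mathbb E\Big|\sum_e\xi_er_e\zeta_e\Big|\ge\frac1\chi\sum_er_e|\zeta_e|\qquad\text{for all cycles }\zeta\text{ and all }r\ge0 .$$

**Lemma 7.** *If every cycle has at most $l_1$ links, independent uniform signs form a $\sqrt{3l_1}$-kick. Every two-terminal series-parallel network has a $2(\lceil\log_2d\rceil+1)$-kick that can be sampled in polynomial time.*

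The proof is in Appendix A.7.

### 5.3 Design Details

Fix a $\chi$-kick with $1\le\chi\le5\sqrt d$. Both kicks of Lemma 7 qualify. Set

$$\alpha=\frac1{160\chi k},\qquad\kappa=\frac{16\beta^4l_0}d,\qquad\gamma_j=\frac{\alpha^2}{16d}\Big(1-\frac\alpha4\Big)^j,\qquad\tau_j=\sqrt{\kappa\gamma_j}.$$

Let $D$ be the Bregman divergence of

$$\Psi(z)=\sum_e\Big(\frac{|u_e|}{\sigma_e}-\ln\Big(1+\frac{|u_e|}{\sigma_e}\Big)\Big),\qquad u=z-c .$$

Its first and second partial derivatives are $u_e/(\sigma_es_e)$ and $1/s_e^2$.

**Algorithm 2: Kick-and-Widen (KW).** Let $c$ be the average of $2d$ paths, one using and one avoiding each link. Let $\sigma_e=1/(2d)$. For episodes $j=0,1,\dots$:

1. Draw a fresh kick $\xi$ and set $z=c$.
2. Play one round as in Section 5.2 and form $\hat g$. With probability $\gamma_j/(1+\gamma_j)$, go to step 4.
3. Put $F_e=(\xi_e+u_e/s_e)/(\sigma_e+\alpha|u_e|)$. Replace $z$ by
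$$\arg\min_{z'\in\mathcal K}\ \frac{\gamma_j}{\tau_j}\hat g(z'-z)-\gamma_j\langle F,z'-z\rangle+D(z',z),$$
and return to step 2.
4. With the last $u=z-c$, set $c\leftarrow c+\alpha u$ and $\sigma\leftarrow(1-4\alpha)\sigma+\alpha|u|$.

A round requires linear algebra, rejection sampling with success probability at least $1/2$, and one minimum-cost flow problem with explicit separable convex costs. As is customary, we treat this convex program as solved exactly.

### 5.4 Regret Analysis

**Theorem 8.** *For $T\ge d^6$, the KW algorithm satisfies*

$$\mathbb E[\mathrm{Regret}_T]=\widetilde O\big(\sqrt{\chi\,d\,l_0\,T}\big).$$

*With the kicks of Lemma 7, this is*

- *$\widetilde O(\sqrt{dl_0T})$ on series-parallel networks;*
- *$\widetilde O(l_1^{1/4}\sqrt{dl_0T})$ on every network, where $l_1\le|V|$ is the length of the longest cycle.*

The proof is in Appendix A.8.

**Remark.** A chain of $l_0$ groups of $d/l_0\ge2$ parallel links is series-parallel and has $\Gamma=\Theta(\sqrt{dl_0})$. The first bound is therefore optimal in terms of $d$ and $l_0$, up to logarithms. We do not claim that KW attains $\Gamma(G)\sqrt T$ on every network.

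## 6 Related Works

Awerbuch and Kleinberg [8] studied routing with end-to-end feedback using barycentric spanners. Stochastic versions appear in [1, 9]. Cohen, Hazan and Koren [6] proved the worst-case lower bound. Efficient algorithms with strong worst-case and gap-dependent guarantees were given by Maiti et al. [7] and Ito et al. [10]. In these works, delays do not depend on the learner's traffic. The derivative of $\ln\mathsf P_x(a)$ in our gradient estimate is essentially the loss estimator of [7, 10]. Sums of square roots of loads also appear there, as regularizers.

Minimum-delay routing goes back to Gallager [2], who used link-level marginal delays. Learning delay-optimal routes in overlay networks is considered in [11]. Work on congestion games with bandit feedback, such as [12], aims at an equilibrium among selfish users, whereas we minimize total delay.

For general convex bandits, regret $\widetilde O(n^{3/2}\sqrt T)$ was obtained in [3, 4] for stochastic losses and in [5] for adversarial losses. Recent lower bounds are given in [13]. These upper bounds are the closest earlier guarantees that we know for our model.

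Several of our tools are borrowed. Randomizing along a segment toward a center is the one-dimensional kernel of Bubeck, Eldan and Lee [14], here with a different law for the step. Phased elimination with optimal designs is standard [15]. Using a separate robust estimate for each direction follows Camilleri, Katz-Samuels and Jamieson [16]. Lemma 3 is a form of chaining. The count in Lemma 1 is the one behind Jaeger's covering of a 3-edge-connected graph by three cotrees [17]. Matching the exploration to the Hessian of the regularizer is due to Abernethy, Hazan and Rakhlin [18]. The lower bound uses Assouad's method.

## 7 Conclusion

Under end-to-end feedback, the minimax regret of routing with unknown convex congestion costs is $\widetilde\Theta(\Gamma(G)\sqrt T)$ on every directed acyclic network, for $T\ge d^6$. In the worst case over networks with $d$ links and $l_0$ hops, an unknown function on each link costs only logarithmic factors more than an unknown constant. Our polynomial-time algorithm attains this worst-case rate on series-parallel networks. Attaining $\Gamma(G)\sqrt T$ in polynomial time on all networks remains open.

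## A Proofs

### A.1 Proof of Lemma 1

View each link as a coordinate functional on $U$. None of these functionals is zero. No two links of $B$ give the same functional: their loads would differ by a constant, and that constant would be zero because both loads range over $[0,1]$.

We claim that every nonempty $S\subseteq B$ has rank at least $|S|/6$. Keep a subset $S'$ with at least half the links of $S$, no two of which give opposite functionals. Contract all links outside $S'$. The result is a connected multigraph on a node set $V'$, and its circulations are the restrictions of those of $G$. So $S'$ has rank $|S'|-|V'|+1$.

If $|V'|=1$, the claim follows. Otherwise, a node of degree one would give a zero functional, and a node of degree two would give two equal or opposite functionals. Thus all degrees are at least three, $|V'|\le2|S'|/3$, and the rank is at least $|S'|/3$. This proves the claim.

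Fix $x\in\mathcal K$. Scan $B$ in decreasing order of $x_e$, selecting each link that is independent of those already selected. By the claim, at least $i/6$ of the first $i$ links are selected, for every $i$. Summation by parts shows that the selected links carry at least one sixth of $\sum_{e\in B}\sqrt{x_e}$. They contain no cut, since a cut gives a linear relation. They therefore lie outside some spanning tree, and

$$\sum_{e\in B}\sqrt{x_e}\le6\Gamma .$$

Now let $x$ maximize this sum over $\mathcal K$, and put $w_e=\sqrt{x_e}$. Every $w_e$ is positive, since otherwise the derivative toward $x^+$ would be infinite. The derivative toward a path $a$ is nonpositive, which gives $\sum_{e\in a\cap B}1/w_e\le\sum_{e\in B}w_e$. ∎

### A.2 Proof of Lemma 2

Let $\tilde R=e^{-1+Z/\sqrt{2k}}$. Then $\Pr(\tilde R>1)\le e^{-k}$ and $\mathbb E\tilde R^2\le1$, so $\mathbb E[\tilde R\,\mathbf 1\{\tilde R>1\}]\le e^{-k/2}$. Since $\mathbb E\tilde R=e^{-1+1/(4k)}$ and $k\ge8$, the bounds on $\lambda$ follow.

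Extend $\ell$ by zero outside $[0,1]$. Replacing $R$ by $\tilde R$ changes each of the two functions by at most $e^{-k/2}$. Fix the sign of $y-c$ and write $|y-c|=e^t$. After the replacement, each function has the form

$$G(t)=\mathbb EF\big(t+Z/\sqrt{2k}\big)\qquad\text{with }0\le F\le1 .$$

For the second function, this holds because weighting by $\tilde R$ shifts the mean of $Z$ and multiplies the expectation by $\mathbb E\tilde R\le1$.

The $k$th Hermite polynomial has second moment $k!$ under the standard normal law. Differentiating the Gaussian density therefore gives $|G^{(k)}|\le(2k)^{k/2}\sqrt{k!}$. On an interval of length $1/4$, the Taylor polynomial of degree $k-1$ at the midpoint has error at most

$$\frac{(2k)^{k/2}\,8^{-k}}{\sqrt{k!}}\le\Big(\frac{\sqrt{2e}}8\Big)^k\le e^{-k}.$$

For each sign, cut $[-k,0]$ into $4k$ such intervals and allow an arbitrary polynomial in $t$ of degree below $k$ on each. This uses $8k^2$ dimensions. At most one grid point satisfies $|y-c|<e^{-k}\le1/(2Q)$. Adding its indicator completes $\mathcal F_c$. ∎

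### A.3 Proof of Lemma 3

Work in the span of the feature vectors of records that can arise from $\mathcal S$, and let $\mathcal C$ be the convex hull of those vectors. By (L1), the links of level at least $j$ account for at most

$$D_j=1296\,k^2\,\Gamma^2\,2^{-j}$$

coordinates of $\phi$.

Consider distributions $\pi$ that give each point of $\mathcal S$ mass at least $1/(2|\mathcal S|)$. For these, $\Lambda$ is invertible on the span. Consider also maps $m_j$ from the values of $\omega^j$ to $\mathcal C$, for $1\le j<J$, and set $m_0=0$ and $m_J=\phi$. For a distribution $\nu$ on $\mathcal S$, define

$$\mathcal V(\pi,m;\nu)=\sum_{j=1}^J\frac1{D_j}\,\mathbb E_{x\sim\nu}\mathbb E_{\mathsf Q_x}\|\phi-m_{j-1}\|^2_{\Lambda^\dagger}.$$

The map $(v,\Lambda)\mapsto v^\top\Lambda^{-1}v$ is jointly convex. So $\mathcal V$ is convex and continuous in $(\pi,m)$, which ranges over a compact convex set. It is linear in $\nu$.

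Given $\nu$, take $\pi$ to be the average of $\nu$ and the uniform distribution. Take $m_j=\mathbb E_\nu[\phi\mid\omega^j]$ for $1\le j<J$, with arbitrary values on null events. The blocks of level below $j$ are determined by $\omega^{j-1}$. Hence the second-moment matrix of $\phi-m_{j-1}$ under $\nu$ has rank at most $D_j$. That matrix is also at most $\mathbb E_\nu[\phi\phi^\top]\preceq2\Lambda$. It follows that $\mathcal V\le2J$.

By the minimax theorem, a single pair $(\pi,m)$ has $\mathcal V\le2J$ for all $\nu$, including the point masses. Put $\psi_j=m_j-m_{j-1}$. These maps sum to $\phi$, and for every $x\in\mathcal S$,

$$\mathbb E_{\mathsf Q_x}\|\psi_j\|_{\Lambda^\dagger}\le\sqrt{2JD_j}+\sqrt{2JD_{j+1}}\le102\,k^{3/2}\,\Gamma\,2^{-j/2}.\qquad∎$$

### A.4 Proof of Theorem 4

We may let the last epoch run to its end, since regret only accumulates. Every epoch then has length at most $T$.

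**1. One phase.** Consider a completed phase with $N$ probes. Fix $j$ and $o$, and write $\psi=\psi_j(o)$. The numbers in step 3 are independent and identically distributed, with second moment at most $\|\psi\|^2_{\Lambda^\dagger}$. By (2) and Cauchy–Schwarz, their mean is within $\|\psi\|_{\Lambda^\dagger}/T$ of $\langle\theta,\psi\rangle$.

The number of groups is $q=16k2^j\le N$. By Chebyshev's inequality, a group average deviates from its mean by more than $2\|\psi\|_{\Lambda^\dagger}\sqrt{2q/N}$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-q/8}$. By (3) and a union bound, with probability at least $1-2e^{-2k}$,

$$|\hat\rho_j(o)-\langle\theta,\psi_j(o)\rangle|\le13\,\|\psi_j(o)\|_{\Lambda^\dagger}\sqrt{k2^j/N}\qquad\text{for all }j\text{ and }o .$$

On this event, Lemma 3 and (2) give, for all $x\in\mathcal S$,

$$|\hat g(x)-g(x)|\le\frac1T+\frac{13\cdot102\,Jk^2\Gamma}{\sqrt N}\le\frac\Xi{\sqrt N}.$$

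In phase $i$ this is at most $2^{-i}$.

**2. One epoch.** Suppose that all estimates in the epoch are this accurate. Then a minimizer of $g$ on $\mathcal X$ is never removed, and every flow probed in phase $i$ has $g(x)-\min_{\mathcal X}g\le2^{3-i}$.

Let $I$ be the last phase of epoch $r$. If $I\ge2$, then $4^{I-1}\Xi^2\le2^r$. The sum of $g(x)-\min_{\mathcal X}g$ over the epoch is then at most

$$\sum_{i\le I}2\cdot4^i\,\Xi^2\,2^{3-i}\le64\,\Xi\,2^{r/2}.$$

If $I=1$, the sum is at most $2^r\le\sqrt{N_12^r}$, which obeys the same bound. The failure events add at most $2T^2e^{-2k}\le1$ in expectation.

**3. The grid.** Let $y^0=(1-1/T)x^*+x^+/T$. By integrality of network flows, some $y\in\mathcal X$ has $|y_e-y^0_e|\le1/Q$ for all $e$. The vector $y'=x^++T(y-y^0)$ is nonnegative, so it is a unit flow. Since $y=(1-1/T)x^*+y'/T$, we get $f(y)\le f(x^*)+1/T$. By (1),

$$\min_{\mathcal X}g-f(x^*)\le\tfrac23\big(f(c)-f(x^*)\big)+1/T .$$

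**4. All epochs.** Let $\Delta_r$ be the expected regret per round in epoch $r$, and put $\Delta_{-1}=1$. By convexity, the anchor of epoch $r$ has expected excess delay at most $\Delta_{r-1}$. Steps 2 and 3 give

$$\Delta_r\le\tfrac23\Delta_{r-1}+66\,\Xi\,2^{-r/2}.$$

Since $\tfrac23\sqrt2<1$, we obtain $\Delta_r=O(\Xi\,2^{-r/2})$. Summing $2^r\Delta_r$ over $r\le\log_2T$ gives $O(\Xi\sqrt T)$. ∎

### A.5 Proof of Theorem 5

**1. The instances.** Let $(\bar x,\mathcal T)$ attain $\Gamma$. Put $c=(\bar x+x^+)/2$ and $\delta=1/(4d^2)$, so that $c_e\ge1/(2d)$. Draw independent uniform signs $\xi_e$ for $e\notin\mathcal T$, and let $p_e=c_e+\xi_e\delta$. Some unit flow has load $p_e$ on every $e\notin\mathcal T$. To obtain it, add $\xi_e\delta$ times each fundamental cycle to $c$, which changes no coordinate by more than $1/(4d)$.

Number the nodes $0,\dots,|V|-1$ in topological order. For a link $e$ from $i$ to $i'$, let $\mu_e=(i'-i)/(2|V|-2)$. Then $\mu_e\ge1/(2d)$, and $\mu$ sums to $1/2$ on every path. Set $\ell_e=\mu_e$ on $\mathcal T$. For $e\notin\mathcal T$, set

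$$\ell_e(y)=\mu_e-\epsilon_e+2\epsilon_e(1-p_e/y)_+,\qquad\epsilon_e=\frac1{20\delta}\sqrt{\frac{c_e}T},$$

with $\ell_e(0)=\mu_e-\epsilon_e$.

Since $T\ge d^6$, we have $\epsilon_e\le1/(4d)$. Each $\ell_e$ is thus nonnegative, continuous and nondecreasing, and all path delays lie in $[1/4,3/4]$. The function $f_e(y)=\mu_ey+\epsilon_e(|y-p_e|-p_e)$ is convex, and

$$f(x)-f(x^*)=\sum_{e\notin\mathcal T}\epsilon_e|x_e-p_e| .$$

**2. The information in one round.** Flipping $\xi_e$ leaves $f_e(y)$ unchanged for $y\le c_e/2$, and changes it by at most $4\epsilon_e\delta$ elsewhere. Bernoulli laws with means in $[1/4,3/4]$ have KL divergence at most $16/3$ times the squared difference of their means. The measured packet uses $e$ with probability $x_{t,e}$. One round therefore contributes divergence at most

$$x_{t,e}\cdot\frac{16}3\Big(\frac{4\epsilon_e\delta}{x_{t,e}}\Big)^2\mathbf 1\{x_{t,e}>c_e/2\}\le\frac{171\,\epsilon_e^2\delta^2}{c_e}\le\frac1{2T}.$$

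**3. The regret.** By the chain rule and Pinsker's inequality, the two laws of the history are within total variation $1/2$. Averaged over $\xi$, we therefore have $|x_{t,e}-p_e|\ge\delta$ with probability at least $1/4$, for each $t$ and $e\notin\mathcal T$. The average regret is at least

$$\frac T4\sum_{e\notin\mathcal T}\epsilon_e\delta=\frac{\sqrt T}{80}\sum_{e\notin\mathcal T}\sqrt{c_e}\ge\frac{\Gamma\sqrt T}{114}.$$

If $a_t$ is hidden, take $\epsilon_e=1/(20\delta\sqrt T)$, which is still at most $1/(4d)$. The observation is now Bernoulli with mean $f(x_t)$. One round contributes divergence at most $\frac{16}3(4\epsilon_e\delta)^2\le1/(2T)$, and the same argument gives $n\sqrt T/80$. ∎

### A.6 Proof of Lemma 6

**1. The norm.** The probability $\mathsf P_x(a)$ is a product over the links $e\in a$ of $x_e$ divided by the outflow at the tail of $e$. Along $w$, the logarithm of one factor has derivative at most $2\max|w_{e'}|/x_{e'}$ in absolute value. Here the maximum is over the links $e'$ leaving that tail. These sets of links are disjoint, and $x\ge s/6$. Hence

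$$|\partial_w\ln\mathsf P_x(a)|\le12\sqrt{l_0}\,\|w\|_s .$$

Together with the rule that sets $\hat g=0$, this proves the norm bound.

**2. The bias.** Before conditioning, $v_e$ is a nondegenerate Gaussian with standard deviation at most $s_e/\beta$. So $\Pr(\mathcal E)\ge1/2$, and the density of $v_e$ at $\pm s_e/12$ is at most $12e^{-\beta^2/576}/s_e$.

Let $\Theta_a(x)=\mathsf P_x(a)L_a(x)$. These functions are nonnegative, are Lipschitz on $y+\mathcal E$, and sum to $f(x)\le1$. Since $w-\Pi_aw$ vanishes on $a$, almost everywhere

$$\partial_wf=\sum_aL_a\,\partial_{w-\Pi_aw}\mathsf P_x(a)+\sum_a\partial_{\Pi_aw}\Theta_a .$$

Take expectations, and integrate the last sum by parts over the polytope $\mathcal E$. It becomes $\mathbb E\sum_a\Theta_a\,\beta^2\langle\Pi_av,w\rangle_s$ plus boundary terms. Apart from those terms, $\mathbb E\,\partial_wf$ thus equals the expectation of the displayed formula for $\hat g(w)$.

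We have $|\sum_a\Theta_a(\Pi_aw)_e|\le s_e\|w\|_s$. The at most $2d$ facets of $\mathcal E$ therefore contribute at most $48d\,e^{-\beta^2/576}\|w\|_s$ in total.

It remains to account for the rule that sets $\hat g=0$. Before conditioning, $\beta^2\|\Pi_av\|_s^2$ is chi-squared with at most $l_0$ degrees of freedom. It exceeds $\beta^2l_0$ with probability at most $(2e^{-\beta^2/4})^{l_0}$. There are at most $d^{l_0}$ paths, so after conditioning the rule applies with probability at most $4d\,e^{-\beta^2/4}$. The displayed formula always has dual norm at most $\beta^2\sqrt d$.

With $\beta^2=2400k$, the two errors together give

$$|\mathbb E\hat g(w)-\mathbb E\,\partial_wf(x)|\le e^{-3k}\|w\|_s .$$

**3. The cost of smoothing.** Let $x'=x+\frac14(z^\circ-z)$. Fix a link $e$. Write $v_e=ts_e$, so that $|t|\le1/12$, and let $\iota$ be the sign of $u_e$. Then

$$x'_e=\tfrac14z_e^\circ+\big(\tfrac12+2\iota t\big)y_e+\big(\tfrac18-\iota t+\tfrac t2\big)(c_e+\sigma_e)+\big(\tfrac18-\iota t-\tfrac t2\big)(c_e-\sigma_e).$$

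This is a convex combination, and $\mathbb Et=0$. Applying $h_e$ and summing over the links gives

$$\mathbb Eh(x')\le\tfrac14h(z^\circ)+\tfrac12h(y)+\tfrac14H .$$

By convexity, $\partial_{z-z^\circ}f(x)\ge4\big(h(x)-h(x')\big)$ and $h(y)\le\mathbb Eh(x)$. Hence

$$\mathbb E\,\partial_{z-z^\circ}f(x)\ge2\,\mathbb Eh(x)-H-h(z^\circ).$$

Step 2 completes the proof. ∎

### A.7 Proof of Lemma 7

For independent signs, the second and fourth moments give $\mathbb E|\langle\xi,w\rangle|\ge\|w\|_2/\sqrt3$. If $w$ has at most $l_1$ nonzero entries, this is at least $\|w\|_1/\sqrt{3l_1}$.

In a series-parallel network, list the links in the left-to-right order of a binary decomposition tree. The smallest component containing a given cycle is a parallel composition, and the cycle consists of one path between the terminals in each of its two parts. By induction on the decomposition, every simple path between the terminals follows the link directions. Up to an overall sign, $\zeta$ is therefore nonnegative on a prefix of the list and nonpositive on the remaining suffix.

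Pad the list to length $2^m$, where $m=\lceil\log_2d\rceil$. Choose $i\in\{0,\dots,m\}$ uniformly, cut the list into consecutive blocks of length $2^i$, and give each block an independent uniform sign. Given $i$, Jensen's inequality shows that $\mathbb E|\sum_e\xi_er_e\zeta_e|$ is at least the largest absolute block sum of $(r_e\zeta_e)$.

The prefix and the suffix are each a disjoint union of such blocks, with at most one block of each length. There is no cancellation within these blocks. Averaging over $i$ gives the lower bound $\sum_er_e|\zeta_e|/(2m+2)$. ∎

### A.8 Proof of Theorem 8

Let $q=1-\alpha/4$. Let $j_0$ be the first index with $\gamma_{j_0}\le1/(\alpha T)$, and let $j_1=j_0+\lceil8/\alpha\rceil$.

The episode lengths are independent. Each episode from $j_0$ onward lasts at least $\alpha T$ rounds with probability at least $1/e$. By a Chernoff bound, episodes $0,\dots,j_1-1$ cover $T$ rounds except with probability $e^{-1/(3\alpha)}\le1/T$. It suffices to bound their total expected regret. The choice of parameters gives

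$$j_1=O(k/\alpha),\qquad\frac1{\gamma_{j_1}}\le9\max\Big\{\frac1{\gamma_0},\,\alpha T\Big\},\qquad\alpha\tau_{j_1}\ge e^{-3k}.\tag{4}$$

In steps 1–4 we fix an episode $j<j_1$, condition on its starting state, and drop the index $j$. Put $u^*=x^*-c$.

**1. One update.** Let $G=(\gamma/\tau)\hat g-\gamma F$. Lemma 6 and the bound $|s_eF_e|\le2/\alpha$ give

$$\|G\|_*\le\tfrac12\sqrt{\gamma d}+\frac{2\gamma\sqrt d}\alpha\le\sqrt{\gamma d}\le\tfrac12 .$$

Represent $G$ on $U$ by a vector with $\sum_es_e^2G_e^2=\|G\|_*^2$.

At distance $t$ from $z_e$, the second partial derivative of $\Psi$ is at least $(s_e+t)^{-2}$. Hence $D(z',z)\ge\sum_e\big(r_e-\ln(1+r_e)\big)$, where $r=|z'-z|/s$. Also, $br-r+\ln(1+r)\le b^2$ for all $r\ge0$ and $0\le b\le1/2$. The three-point inequality for the update $z\mapsto z'$ now gives, for every $z^\circ\in\mathcal K$,

$$G(z-z^\circ)\le D(z^\circ,z)-D(z^\circ,z')+\gamma d .\tag{5}$$

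**2. One episode.** Condition on $\xi$. Let $z^\circ=c+u^\circ$ be a flow that lies coordinatewise between $c$ and $x^*$. It may depend on $\xi$.

Imagine the iterates $z_1=c,z_2,\dots$ continued forever, and write $D_i=D(z^\circ,z_i)$. The episode length $N$ is independent of them and geometric with parameter $p=\gamma/(1+\gamma)$. Thus $\mathbb ED_N=pD_1+(1-p)\,\mathbb ED_{N+1}$, which rearranges to

$$\mathbb E[D_N-D_{N+1}]=\gamma\,\mathbb E[D_1-D_N].$$

Since $\Psi$ is convex and both $\Psi$ and $\nabla\Psi$ vanish at $c$,

$$D_1-D_N=\Psi(z_N)+\langle\nabla\Psi(z_N),z^\circ-z_N\rangle\le\langle\nabla\Psi(z_N),u^\circ\rangle .$$

From now on $z,u,s,y,x,F$ and $\hat g$ refer to round $N$. Applying (5) in that round and dividing by $\gamma$ gives

$$\frac1\tau\,\mathbb E\hat g(z-z^\circ)\le\mathbb E\big[\langle F,u\rangle+\langle\nabla\Psi(z)-F,u^\circ\rangle\big]+d .$$

Put $\sigma^+=\sigma+\alpha|u|$ and

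$$S=\sum_e|u^*_e|\Big(\frac1{\sigma_e}-\frac1{\sigma_e^+}\Big)+\frac1\alpha\sum_e\ln\frac{\sigma^+_e}{\sigma_e}\ \ge0 .$$

The definition of $F$ yields

$$F_eu_e\le\frac2\alpha\ln\frac{\sigma_e^+}{\sigma_e},\qquad\nabla\Psi(z)_e-F_e=-\frac{\xi_e}{\sigma_e}+\Big(\xi_e+\frac{u_e}{s_e}\Big)\Big(\frac1{\sigma_e}-\frac1{\sigma^+_e}\Big).$$

Now apply Lemma 6, using $\|z-z^\circ\|_s\le d+\Phi$ and (4). With $\Delta=h(x)$, we obtain

$$\frac{2\,\mathbb E[\Delta\mid\xi]-H-h(z^\circ)}\tau+\langle\xi,u^\circ/\sigma\rangle\le2\,\mathbb E[S\mid\xi]+\alpha\Phi+2d .\tag{6}$$

**3. Two comparators.** First take $z^\circ=x^*$ and average (6) over $\xi$:

$$\frac{2\,\mathbb E\Delta-H}\tau\le2\,\mathbb ES+\alpha\Phi+2d .\tag{7}$$

Next, decompose $u^*$ into positive multiples of cycles whose signs agree with those of $u^*$. Let $u^\circ$ be the sum of the terms that have positive inner product with $\xi/\sigma$. Then $z^\circ=c+u^\circ$ lies between $c$ and $x^*$, so $h(z^\circ)\le h(c)\le H$. The kick property gives $\mathbb E\langle\xi,u^\circ/\sigma\rangle\ge\Phi/(2\chi)$. Since $\Delta\ge0$, (6) yields

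$$\frac\Phi{2\chi}-\frac{2H}\tau\le2\,\mathbb ES+\alpha\Phi+2d .\tag{8}$$

Add one quarter of (8) to (7), and use $1/(8\chi)\ge20\alpha$:

$$\frac{2\,\mathbb E\Delta-\frac32H}\tau+18\alpha\Phi\le3\,\mathbb ES+3d .\tag{9}$$

**4. The new box.** Primes now denote values after step 4 of the algorithm. The new endpoints on link $e$ are

$$(1-4\alpha)(c_e-\sigma_e)+4\alpha\min\{c_e,y_e\}\qquad\text{and}\qquad(1-4\alpha)(c_e+\sigma_e)+4\alpha\max\{c_e,y_e\}.$$

They lie in $[0,1]$, as required. Convexity, $h(c)\le H$ and $\mathbb Eh(y)\le\mathbb E\Delta$ give

$$\mathbb EH'\le H+2\alpha(\mathbb E\Delta-H).\tag{10}$$

Let $M=\sum_e\ln(1/\sigma_e)\ge0$ and $P=\Phi+M/\alpha$. We have $\sigma'\ge\alpha|u|$ and $1/\sigma'\le(1+5\alpha)/\sigma^+$. Consequently,

$$\Phi'\le\sum_e\frac{|u_e^*|}{\sigma_e^+}+5\alpha\Phi+d,\qquad M'\le\sum_e\ln\frac1{\sigma_e^+}+5\alpha d .$$

These two bounds give

$$S\le P-P'+5\alpha\Phi+6d .\tag{11}$$

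Define $W=7H/(8\alpha\tau)+3P$, and define $W'$ with the same $\tau$. Combining (9), (11) and $7/(8\alpha\tau)$ times (10), we get

$$\frac{\mathbb E\Delta+H}{4\tau}+3\alpha\Phi\le W-\mathbb EW'+21d .$$

Since $H/(4\tau)+3\alpha\Phi\ge\alpha W/4-M$, it follows that

$$\mathbb EW'+\frac{\mathbb E\Delta}{4\tau}\le qW+M+21d .\tag{12}$$

**5. Summation.** Restore the episode index. Since $\tau_{j+1}=\sqrt q\,\tau_j$, we have $W_{j+1}/\tau_{j+1}\le W_j'/(q\tau_j)$. Also $M_j\le d\ln(2d)+5\alpha dj=O(dk)$ for $j<j_1$. Dividing (12) by $\tau_j$ and telescoping gives

$$\sum_{j<j_1}\frac{\mathbb E\Delta_j}{4\tau_j^2}\le\frac{W_0}{\tau_0}+O\Big(\frac{dk}{\alpha\tau_{j_1}}\Big).$$

For a geometric length, $\Pr(N\ge i)=\Pr(N=i)/p$. The expected regret of episode $j$ is therefore $\mathbb E\Delta_j/p\le2\kappa\,\mathbb E\Delta_j/\tau_j^2$. Hence

$$\mathbb E[\mathrm{Regret}_T]\le1+\frac{8\kappa W_0}{\tau_0}+O\Big(\frac{dk}\alpha\sqrt{\frac\kappa{\gamma_{j_1}}}\Big).$$

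Initially $H\le d$, $\Phi\le2d^2$ and $M=d\ln(2d)$. With $1/\alpha=\widetilde O(\sqrt d)$, this gives $\kappa W_0/\tau_0=\widetilde O(d^{7/2})$. By (4), the last term is

$$O\big(k^{5/2}\sqrt{\chi dl_0T}\big)+\widetilde O(d^{5/2}).$$

Finally, $d^{7/2}\le\sqrt{dT}$ when $T\ge d^6$. This proves the main bound, and Lemma 7 gives the two special cases. ∎
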